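# Minimax classification with Mondrian trees and forests: one more order of smoothness, and the price of adaptation by voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mourtada, Gaïffas and Scornet proved that, in regression over $s$-Hölder functions, a Mondrian Tree is minimax optimal for $s\le1$ and a Mondrian Forest for $s\le 2$. They obtained adaptation through model aggregation, and transferred their rates to classification. We determine how far these results can be improved in classification, without any margin condition. A single Mondrian Tree is minimax up to $s=2$, and a Mondrian Forest up to $s=3$. No tree, respectively no averaging forest, with label-independent splits goes further. We then construct a purely random forest that needs neither tuning nor model selection: its trees have random lifetimes and are combined by majority vote. For all $s>0$ at once, and for every bounded design density, its excess risk is at most
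$$e^{O(\sqrt{\log n})}\,n^{-\min\{s/(2s+d),\,2/(d+2)\}}.$$
The exponent is optimal among axis-aligned purely random forests. The first factor cannot be removed: the price of adaptation for voting forests with label-independent splits is exactly $e^{\Theta(\sqrt{\log n})}$.

## 1. Introduction

Random Forests [7] combine randomized decision trees, either by averaging their outputs or by letting them vote. Their rates of convergence are best understood for purely random forests, whose partitions do not depend on the sample [5, 1]. The Mondrian Forest [13], built on the process of Roy and Teh [16], is the main example. Mourtada, Gaïffas and Scornet [14] showed that it attains the minimax regression rate in every dimension. One tree suffices for smoothness $s\le 1$, while a large forest is optimal for $s\le 2$ away from the boundary. When $s$ is unknown, they use held-out labels to aggregate forests with different lifetimes.

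Section 5.5 of [14] carries these bounds over to classification by a plug-in argument. For a fixed distribution, the excess risk is $o(n^{-1/(d+2)})$ when $s=1$, and $o(n^{-2/(d+4)})$ for a large forest when $s=2$. The authors read the second bound as an advantage of forests over trees. Since the minimax classification rate is the square root of the regression rate [20], one might expect this transfer to lose nothing in the worst case.

In fact it loses a full order of smoothness, and it misses an effect specific to voting. We prove the following.

1. A single Mondrian Tree is minimax for $s\le2$, on the whole cube and for every bounded density. A Mondrian Forest is minimax for $s\le3$, away from the boundary and for a regular density. These thresholds are optimal among all trees, respectively all averaging forests, with label-independent splits.
2. A majority vote of Mondrian Trees with random lifetimes attains the minimax exponent for all $s$ with $s(d-2)\le 2d$ simultaneously. This covers every $s>0$ when $d\le2$. No axis-aligned purely random forest has a better exponent over bounded densities, for any $s$.
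3. This forest loses a factor $e^{O(\sqrt{\log n})}$. Every voting forest with label-independent splits loses $e^{c\sqrt{\log n}}$ somewhere in any interval of smoothness values, and every averaging forest with such splits loses a power of $n$.

The results of [14] for $s\le2$ were extended to oblique splits in [15]. Cattaneo, Klusowski and Underwood [9] reach any smoothness at interior points, using signed combinations of forests, a smooth density and a lifetime tuned to $s$. Our forests use no negative weights. For classification trees, Binev et al. [6] treat $s\le1$ with ordinary leaves and $s\le2$ with leaves decorated by hyperplanes, for arbitrary designs. The exponent $2/(d+2)$ occurs for pruned dyadic trees in [18], under assumptions on the decision boundary and on the noise, which we do not make.

Several ideas used here have precedents. Bias is known to enter the excess risk quadratically when the gradient does not vanish on the decision boundary (see [17]). In one-dimensional bandit problems, higher smoothness can be exploited without fitting polynomials [12, 19]. The nearest neighbor rule of [3] inspects the labels to find the smallest neighborhood with a significant sign, and our vote imitates that choice without making it. The doubling argument in our lower bound is reminiscent of Beigel's bound on the weights of perceptrons computing a decision list [4]. We are not aware of an earlier determination of the threshold $3$ or of the price of adaptation by voting.

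**Agenda.** Section 2 fixes the setting and Section 3 describes the algorithms. Section 4 collects properties of Mondrian partitions and of smooth functions near their zeros. Section 5 states the upper and lower bounds, Section 6 concludes, and Section 7 contains the proofs.

## 2. Setting and notations

**Setting.** We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^d\times\{-1,1\}$. Let $\mu$ be the law of $X$ and $f(x)=\mathbb E[Y\mid X=x]$. A real score $V(x)$ defines the classifier $g(x)=1$ if $V(x)\ge0$, and $g(x)=-1$ otherwise. Its excess risk is
$$\mathcal E=\mathbb E\int |f|\,\mathbf 1(gf<0)\,d\mu .$$
For $\varepsilon\in[0,1/2)$, we write $\mathcal E_\varepsilon$ for the same integral over $B_\varepsilon=[\varepsilon,1-\varepsilon]^d$.

Let $s=q+\beta$ with $q\ge0$ an integer and $\beta\in(0,1]$. The Hölder ball $\mathcal H^s(L)$ consists of the $q$ times differentiable $f:[0,1]^d\to[-1,1]$ such that
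$$\|\nabla^qf(x)-\nabla^qf(x')\|\le L\|x-x'\|^\beta,\qquad \|\nabla^kf\|\le L\quad(1\le k\le q),$$
in operator norm. The class $\mathcal P(s,L,p_1)$ contains the distributions for which $f\in\mathcal H^s(L)$ and $\mu$ has a density bounded by $p_1\ge1$. Its minimax excess risk is of order $n^{-\gamma_s}$ [20, 2], where
$$\gamma_s=\frac{s}{2s+d}.$$
The lower bound already holds for uniform $X$, and for $\mathcal E_\varepsilon$.

The constants $c,C$, and those implied by $\lesssim$, depend only on $d$ and on the fixed parameters of each statement. They never depend on $n$, $\lambda$, $M$, $f$ or the rule considered. We set $\operatorname{sgn}0=0$.

**Trees and Forests.** An object is *label-independent* if it is a measurable function of $X_1,\dots,X_n$ and of a random variable $\Theta$ independent of the data. We consider four families of rules.

- A *partition rule* averages the labels in the cell of $x$, for a label-independent finite partition with cells of any shape. Empty cells return a fixed value.
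- An *averaging rule* has score $W_0(x)+\sum_{i=1}^nW_i(x)Y_i$, with label-independent coefficients and $W_1,\dots,W_n\ge0$.
- A *voting rule* has score
$$V(x)=\sum_{\emptyset\ne A\subseteq\{1,\dots,n\}}w_A(x)\operatorname{sgn}(S_A),\qquad S_A=\sum_{i\in A}Y_i,\tag{2.1}$$
with label-independent weights $w_A(x)\ge0$.
- A *box forest* has finitely many trees, with label-independent subsample sizes and label-independent partitions into axis-aligned boxes. Given these and the data, the subsamples are drawn independently, each uniformly without replacement. The trees are combined by averaging or by voting.

In (2.1), $w_A(x)$ counts the trees whose leaf at $x$ contains exactly the observations in $A$. Trees with tied or empty leaves abstain. Averaging and voting rules thus allow any number of trees, oblique splits, splits that depend on the covariates, and subsampling without replacement.

## 3. The Mondrian Forest and its voting variant

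The Mondrian process starts from $[0,1]^d$ at time $0$. Each cell waits for an exponential time whose rate is the sum of its side lengths. It is then cut at a uniform position along a side chosen with probability proportional to its length. The partition at time $\lambda$ has law $\mathsf{MP}(\lambda)$. We denote its cell containing $x$ by $C_\lambda(x)$, and the diameter of this cell by $D_\lambda(x)$.

The *Mondrian Forest classifier* of [14] draws $M$ independent partitions from $\mathsf{MP}(\lambda)$. Its score $\widehat f$ is the mean of the $M$ leaf averages, where an empty leaf returns $-1$ in our coding of the labels. The case $M=1$ is the Mondrian Tree.

The following variant has no parameter depending on the distribution.

> **Algorithm 1 (Voting Mondrian Forest).** Let $R=e^{\sqrt{\log n}}$, $m=\lceil n/R^3\rceil$ and $M\ge R^3$. Independently for each of the $M$ trees:
>
> 1. Draw the lifetime $\Lambda=n\,U^{\sqrt{\log n}}$, with $U$ uniform on $[0,1]$.
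> 2. Draw a partition from $\mathsf{MP}(\Lambda)$ and a uniform subsample of size $m$, without replacement.
> 3. At $x$, vote the sign of the sum of the subsample labels in the cell of $x$.
>
> The score is the sum of the votes.

The lifetime satisfies
$$\mathbb P(\Lambda\le t)=(t/n)^{1/\sqrt{\log n}},\qquad 0\le t\le n.\tag{3.1}$$
Multiplying $t$ by $R$ multiplies this probability by $e$. Trees at a given scale can therefore outvote all coarser trees when they agree. When they see only noise, subsampling makes their votes cancel, and coarser trees decide.

## 4. Properties of Mondrian partitions and of smooth functions

We use three results from [14] and one classical estimate.

**Fact 1** ([14], Proposition 1). *The cell $C_\lambda(x)$ has the law of $\prod_j[(x_j-E_j/\lambda)\vee0,\,(x_j+E_j'/\lambda)\wedge1]$, where the $E_j,E'_j$ are independent standard exponentials. Hence $\mathbb E D_\lambda(x)^k\lesssim\lambda^{-k}$ for fixed $k>0$, and $\mathbb P(D_\lambda(x)>t)\le2d\,e^{-\lambda t/(2d)}$.*

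**Fact 2** ([14], Fact 2 and Proposition 2). *The partition induced by $\mathsf{MP}(\lambda)$ on a subcube of side $\rho$ has $(1+\lambda\rho)^d$ cells in expectation.*

**Fact 3** ([14], proof of Theorem 2). *Let $\bar f(x)$ be the mean, over the $M$ trees, of the $\mu$-average of $f$ on the cell of $x$. Then $\mathbb E\int(\widehat f-\bar f)^2d\mu\lesssim(1+\lambda)^d/n$.*

**Fact 4** (see [8], Section 2). *If $u$ is $C^k$ on an interval $I$, with $k\ge1$ and $|u^{(k)}|\ge a>0$ on $I$, then $\{t\in I:|u(t)|\le\delta\}$ has measure at most $C_k(\delta/a)^{1/k}$.*

A biased score can misclassify $x$ only if $|f(x)|$ is small compared with the bias. The next result shows that a smooth function is rarely small compared with its own derivatives. Write $\partial_e$ for the derivative along a unit vector $e$.

**Proposition 1.** *Let $f\in\mathcal H^s(L)$, and let $k$ be an integer with $1\le k<s$.*

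*(i) For all $\delta,a>0$,*
$$\operatorname{vol}\{|f|\le\delta,\ |\partial_e^kf|\ge a\}\lesssim(\delta/a)^{1/k}\,a^{-1/(s-k)}.$$

*(ii) If $s\le k+1$, then for all $h>0$,*
$$\int_{[0,1]^d}|f|\,\mathbf 1\big(|f|\le h^k|\partial_e^kf|\big)\,dx\lesssim h^s .$$

**Corollary 1.** *In case (ii), suppose that $s\le3$. Let $H\ge0$ be a random function with $\mathbb EH(x)^4\le h^4$ for all $x\in B_\varepsilon$. Then*
$$\mathbb E\int_{B_\varepsilon}|f|\,\mathbf 1\big(|f|\le H^k|\partial^k_ef|\big)\,dx\lesssim h^s.$$

A bias term $h^k\partial_e^kf$ thus costs only $h^{k+1}$ when $f$ is smooth enough.

## 5. Minimax theory for classification

### 5.1. A single tree is minimax for $s\le2$

**Theorem 1.** *Let $s\in(0,2]$. For all $\lambda\ge1$ and $M\ge1$, the Mondrian Forest classifier satisfies, uniformly over $\mathcal P(s,L,p_1)$,*
$$\mathcal E\lesssim\lambda^{-s}+\sqrt{\lambda^d/n}.$$
*In particular, one tree with $\lambda\asymp n^{1/(2s+d)}$ has $\mathcal E\lesssim n^{-\gamma_s}$.*

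For $s=2$, Corollary 3 of [14] obtains this exponent with at least order $n^{2/(d+4)}$ trees, a positive Lipschitz density, and the boundary removed. None of these is needed for the minimax rate.

### 5.2. A forest is minimax for $s\le3$

**Theorem 2.** *Let $s\in(2,3]$, $f\in\mathcal H^s(L)$ and $\varepsilon\in(0,1/2)$. Assume that $\mu$ has a density $p\ge p_0>0$ with $|p(x)-p(x')|\le C_p\|x-x'\|^{1/2}$. For $\lambda\ge1$, the Mondrian Forest classifier satisfies*
$$\mathcal E_\varepsilon\lesssim\lambda^{-s}+\frac1{M\lambda^2}+\sqrt{\lambda^d/n}.$$
*The choices $\lambda\asymp n^{1/(2s+d)}$ and $M\ge\lambda^{s-2}$ give $\mathcal E_\varepsilon\lesssim n^{-\gamma_s}$.*

No other label-independent choice of partitions improves either threshold.

**Theorem 3.** *Let $X$ be uniform, $s,L>0$ and $\varepsilon\in[0,1/2)$. For $n$ large enough:*

*(i) every partition rule has $\sup_{f\in\mathcal H^s(L)}\mathcal E_\varepsilon\gtrsim n^{-2/(d+4)}=n^{-\gamma_2}$;*

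*(ii) every averaging rule has $\sup_{f\in\mathcal H^s(L)}\mathcal E_\varepsilon\gtrsim n^{-3/(d+6)}=n^{-\gamma_3}$.*

In terms of worst-case classification rates, the advantage of forests over trees therefore begins at $s>2$.

### 5.3. Adaptation to the smoothness by voting

An averaging forest cannot adapt, even if it mixes trees of many depths.

**Proposition 2.** *Let $X$ be uniform, $0<s_1<s_2$ and $L>0$. There is $c>0$ such that, for $n$ large enough, every averaging rule has $\sup_{f\in\mathcal H^s(L)}\mathcal E\ge n^{c-\gamma_s}$ for $s=s_1$ or for $s=s_2$.*

A vote can adapt.

**Theorem 4.** *For every $s,L>0$ and $p_1\ge1$, Algorithm 1 satisfies, uniformly over $\mathcal P(s,L,p_1)$,*
$$\mathcal E\lesssim e^{(3d+4)\sqrt{\log n}}\;n^{-\gamma},\qquad\gamma=\min\Big\{\frac s{2s+d},\frac2{d+2}\Big\}.$$

The density may vanish or be discontinuous, and the boundary is included. The exponent is minimax for all $s$ if $d\le2$, and for $s\le2d/(d-2)$ if $d\ge3$. For $d\le5$ and $s>3$, this untuned forest has a better worst-case exponent than every averaging rule, including those tuned to $s$.

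### 5.4. Optimality of the voting forest

**Theorem 5.** *Let $X$ be uniform, $0<s_1<s_2$ and $L>0$. There is $c>0$ such that the following holds for $n$ large enough. For every voting rule, there exist $s\in[s_1,s_2]$ and $f\in\mathcal H^s(L)$ with*
$$\mathcal E\ge e^{c\sqrt{\log n}}\,n^{-\gamma_s}.$$

Whenever $s_2(d-2)\le2d$, Theorems 4 and 5 identify the price of adaptation by voting as $e^{\Theta(\sqrt{\log n})}$. This exceeds every power of $\log n$. To attain the exact rates, a further use of the labels, as in the aggregation step of [14], is thus necessary.

The exponent in Theorem 4 cannot be improved either.

**Theorem 6.** *Let $s,L>0$ and $p_1\ge2$. For $n$ large enough, every box forest satisfies*
$$\sup_{\mathcal P(s,L,p_1)}\mathcal E\gtrsim n^{-2/(d+2)}(\log n)^{-d}.$$

## 6. Conclusion

In classification, Mondrian trees and forests are optimal for exactly one more order of smoothness than the regression results of [14] provide. Voting over random lifetimes also adapts to the smoothness, which averaging cannot do, and the order of its cost is determined above. These statements are asymptotic, and the factor in Theorem 4 is large at practical sample sizes. We have not determined the best constant in front of $\sqrt{\log n}$, nor the best exponent of voting forests when the design density is smooth and positive.

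## 7. Proofs

We assume throughout that $n$ is large, which is harmless in the upper bounds since $\mathcal E\le1$. By polarization, there is a finite set $\mathcal U$ of unit vectors such that
$$\|\nabla^kf\|\lesssim\max_{e\in\mathcal U}|\partial_e^kf|,\qquad1\le k\le q.\tag{7.1}$$

### Proof of Proposition 1 and Corollary 1

By Fubini's theorem, it suffices to prove both bounds on each chord $J$ of the cube parallel to $e$. Its length is at most $\sqrt d$. Let $u=f|_J$ and $v=u^{(k)}$, so that $|v|\le L$.

(i) We may assume $a\le L$. Cut $J$ into $O(a^{-1/(s-k)})$ intervals of length at most $(a/4L)^{1/(s-k)}$. On each of them, $v$ is within $a/4$ of a Taylor polynomial $P$ of degree at most $q-k$. The set $\{|P|\ge3a/4\}$ is a union of $O(1)$ intervals. It contains $\{|v|\ge a\}$, and $|v|\ge a/2$ on it. Applying Fact 4 on each of these intervals gives (i).

(ii) Here $s=k+\beta$. If $v(t)\ne0$, set $r_t=(|v(t)|/2L)^{1/\beta}\le1/2$ and $I_t=(t-r_t,t+r_t)$. On $I_t\cap J$ we have $Lr_t^\beta\le|v|\le3Lr_t^\beta$, so the integrand vanishes unless $|u|\le3Lr_t^\beta h^k$. By Fact 4, this holds on a set of measure $\lesssim h\wedge r_t\le h^\beta r_t^{1-\beta}$. The integral over $I_t\cap J$ is therefore $\lesssim h^sr_t$.

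A compact subset of $\{v\ne0\}$ is covered by finitely many $I_t$. In a minimal such cover no point lies in three intervals, so that $\sum r_t\le\sqrt d+1$. The integrand vanishes on $\{v=0\}$, and (ii) follows by exhaustion.

For the corollary, let $Z$ satisfy $\mathbb P(Z\ge t)=1\wedge t^{-4}$. By Markov's inequality, $hZ$ stochastically dominates each $H(x)$. The integrand is nondecreasing in $H(x)$, so (ii) gives the bound $C\,\mathbb E(hZ)^s\lesssim h^s$. ∎

### Proof of Theorems 1 and 2

If $x$ is misclassified, then $|f(x)|\le|\widehat f(x)-f(x)|$. Any bound $|\widehat f-f|\le b_1+\dots+b_r$ with $b_l\ge0$ therefore gives
$$|f|\,\mathbf 1(gf<0)\le\sum_{l=1}^r|f|\,\mathbf 1(|f|\le rb_l).\tag{7.2}$$
The $l$-th term is also at most $rb_l$. Write $\langle\cdot\rangle$ for the mean over the trees, and $D$ for the diameter of the cell of $x$.

For $s\le2$, Taylor's formula gives
$$|\widehat f-f|\le|\widehat f-\bar f|+L\langle D^s\rangle+\sum_{j=1}^d\langle D\rangle|\partial_jf|,$$
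where the last sum is omitted if $s\le1$. Integrate (7.2). By Facts 3 and 1, the first two terms contribute $\lesssim\sqrt{\lambda^d/n}+\lambda^{-s}$. Since $\mathbb E\langle D\rangle^4\lesssim\lambda^{-4}$ and $d\mu\le p_1dx$, Corollary 1 with $k=1$ bounds the others by $C\lambda^{-s}$. This proves Theorem 1.

For Theorem 2, the density is again bounded. Let $z$ be the $\mu$-barycenter of the cell of $x$, minus $x$. Taylor's formula and (7.1) give
$$|\widehat f-f|\le|\widehat f-\bar f|+L\langle D^s\rangle+C\sum_{e\in\mathcal U}\langle D^2\rangle|\partial_e^2f|+\sum_{j=1}^d\|\langle z\rangle\|\,|\partial_jf|.$$
The first two terms are handled as before. The first sum contributes $\lesssim\lambda^{-s}$, by Corollary 1 with $k=2$.

On a cell, the ratio of $p$ to its mean is $1+O(D^{1/2})$, so the barycenter is within $O(D^{3/2})$ of the center. By Fact 1, the $j$-th coordinate of the center has expectation
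$$x_j+\frac{e^{-\lambda x_j}-e^{-\lambda(1-x_j)}}{2\lambda}.$$
Hence $\|\mathbb Ez\|\lesssim\lambda^{-3/2}$ on $B_\varepsilon$. The trees are independent and $\|z\|\le D$, so
$$\big(\mathbb E\|\langle z\rangle\|^4\big)^{1/4}\lesssim\lambda^{-3/2}+M^{-1/2}\lambda^{-1}.$$
Since $f$ also belongs to $\mathcal H^2(L)$, Corollary 1 with $k=1$ and smoothness $2$ bounds the contribution of the last sum by $C(\lambda^{-3}+M^{-1}\lambda^{-2})$. ∎

### Proof of Theorem 3

For an averaging rule, let $W=(W_1,\dots,W_n)$, and rescale the score so that $\sum_{i\ge1}W_i=1$ unless $W=0$. Set
$$I(x,h)=\{i:\|X_i-x\|_\infty\le h\}.$$
Call $x$ *$h$-local* if $W(x)=0$ or $\sum_{i\in I(x,h)}W_i(x)\ge1/4$.

**Lemma 1.** *Let $X$ be uniform. There is an absolute constant $c_0\in(0,1/2)$ with the following properties.*

*(a) Fix $x$, the covariates and $\Theta$. Suppose that $|f|\le1/2$, $f(x)<0$ and $\sum_{i\ge1}W_if(X_i)\ge-c_0\|W\|$. Then the error probabilities at $x$ under $f$ and under $-f$ add up to at least $c_0$.*

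*(b) If $nh^d\ge1$ and a uniform point of $B_\varepsilon$ is $h$-local with probability at least $1/2$, then $\mathcal E_\varepsilon\gtrsim(nh^d)^{-1/2}$ for some constant $f$.*

*Proof.* (a) Let $Z=\sum_{i\ge1}W_iY_i$ and $Z'=Z-\mathbb EZ$. We have $\mathbb EZ'^2\ge\frac34\|W\|^2$ and $\mathbb EZ'^4\lesssim\|W\|^4$. Hölder's inequality gives $\mathbb EZ'_+=\frac12\mathbb E|Z'|\gtrsim\|W\|$. By the Paley–Zygmund inequality, $\mathbb P(Z'\ge c_0\|W\|)\ge c_0$ for a suitable $c_0$. Hence $\mathbb P_f(Z\ge0)\ge c_0$.

On this event, the labels $Y$ produce an error under $f$ if $W_0\ge0$. If $W_0<0$, the labels $-Y$ produce an error under $-f$.

(b) With probability at least $1/4$, the point is $h$-local and $|I(x,h)|\le4n(2h)^d$. By the Cauchy–Schwarz inequality, either $W=0$ or $\|W\|\ge c(nh^d)^{-1/2}$ on this event, with $c\le1$. Apply (a) to $f\equiv-c_0c\,(nh^d)^{-1/2}$. ∎

Below, $\kappa>0$ is a constant small enough that the functions considered lie in $\mathcal H^s(L)$ and are bounded by $1/2$.

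**Part (i).** Let $k=n^{4/(d+4)}$, and call a cell *light* if it contains at most $k$ observations. Suppose that light cells cover at least half of $B_\varepsilon$ in expectation. Lemma 1(a) applies on them with $f\equiv-c_0/\sqrt k$. Thus $f$ or $-f$ has $\mathcal E_\varepsilon\gtrsim k^{-1/2}=n^{-2/(d+4)}$.

Otherwise, the remaining cells cover at least half of $B_\varepsilon$ in expectation, and there are at most $n/k$ of them. Let $S$ be the intersection of such a cell with $B_\varepsilon$, and $\bar x$ the centroid of $S$. For $f=\kappa(x_j-a)$, any constant prediction on $S$ costs at least
$$\kappa\min\Big\{\int_S(x_j-a)_+dx,\ \int_S(a-x_j)_+dx\Big\}.$$
Integrating over $a\in[0,1]$ and summing over $j$ gives $\frac\kappa2\int_S\|x-\bar x\|^2dx\gtrsim\operatorname{vol}(S)^{1+2/d}$. By Jensen's inequality, the expected sum over these cells is $\gtrsim(k/n)^{2/d}=n^{-2/(d+4)}$. Some pair $(j,a)$ therefore gives the claim.

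**Part (ii).** Let $h=n^{-1/(d+6)}$, so that $(nh^d)^{-1/2}=h^3$. If Lemma 1(b) applies, we are done. Otherwise, set $w=h/(3\sqrt d)$. For some fixed $j$, a uniform point $x\in B_\varepsilon$ satisfies, with probability at least $1/(2d)$,
$$\sum_iW_i(X_{ij}-x_j)^2\ge\frac{3h^2}{4d}\ge4w^2.$$
Let $f_a(y)=\kappa\big((y_j-a)^2-w^2\big)$. If $|a-x_j|\le w/2$, then $f_a(x)\le-3\kappa w^2/4$, while the triangle inequality in $\ell^2(W)$ gives $\sum_iW_if_a(X_i)\ge0$. Apply Lemma 1(a) and integrate over $a\in[0,1]$. One of the functions $\pm f_a$ has $\mathcal E_\varepsilon\gtrsim w^3\gtrsim n^{-3/(d+6)}$. ∎

### Proof of Proposition 2

**Random bumps.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $U$ be uniform on $[0,1]^d$, and let $(\omega_z)_{z\in\mathbb Z^d}$ be Bernoulli$(\pi)$ variables, all independent. For $h\le1$, set
$$b(y)=\sum_z\omega_z\,\varphi(y/h-U-z),\qquad f=\delta\,(2b-1),\qquad\delta=c_1h^s.\tag{7.3}$$
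We have $\|\nabla^kf\|\lesssim\delta h^{-k}$ for $k\le s_2+1$. Thus a single $c_1\in(0,1/2]$ ensures that $f\in\mathcal H^s(L)$ for all $s\in[s_1,s_2]$.

Let $G(x)$ be the event that $x/h-U-z\in[1/4,3/4]^d$ for some $z$ with $\omega_z=1$. It has probability $2^{-d}\pi$, and $f(x)=\delta$ on it. Distinct grid cells have independent marks, so
$$\mathbb E[b(y)\mid G(x)]\le\pi\quad\text{if }\|y-x\|_\infty>h.\tag{7.4}$$

**Conclusion.** Fix $s'\in(s_1,s_2)$ and let $h=n^{-1/(2s'+d)}$. If Lemma 1(b) applies with $\varepsilon=0$, a constant function has $\mathcal E\gtrsim n^{-\gamma_{s'}}$. This exceeds $n^{-\gamma_{s_2}}$ by a power of $n$.

Otherwise, use (7.3) with $s=s_1$ and $\pi=1/8$. Suppose that $x$ is not $h$-local. Given $G(x)$, Markov's inequality and (7.4) show that $\sum_iW_ib(X_i)\le1/2$ with probability at least $1/2$. In that case Lemma 1(a) applies to $-f$. After averaging, some realization of $\pm f$ has $\mathcal E\gtrsim h^{s_1}$, which exceeds $n^{-\gamma_{s_1}}$ by a power of $n$. ∎

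### Proof of Theorem 4

Points with $|f(x)|<n^{-\gamma_s}$ contribute at most $n^{-\gamma}$, and we discard them.

**A local radius.** Let $r=r(x)$ be the largest number such that
$$r^s\le|f(x)|\qquad\text{and}\qquad r^k\|\nabla^kf(x)\|\le|f(x)|\quad(1\le k\le q).\tag{7.5}$$
Then $1\ge r\gtrsim n^{-(s\vee1)/(2s+d)}$, and $(s\vee1)/(2s+d)<1$. Choose $c_2\in(0,1)$ with $qc_2+Lc_2^\beta\le1/2$. Taylor's formula gives
$$\|\nabla^kf(y)-\nabla^kf(x)\|\le\tfrac12|f(x)|\,r^{-k}\qquad(0\le k\le q,\ \|y-x\|\le c_2r).\tag{7.6}$$
Let $\delta,\rho$ be the powers of two with $\delta\le|f(x)|<2\delta$ and $\rho\le r<2\rho$. This divides the remaining points into $O(\log^2n)$ sets $A_{\delta,\rho}$.

**The expected vote.** Fix $x\in A_{\delta,\rho}$. By symmetry, assume $f(x)>0$; we count a tied vote as an error. Put $\lambda_1=R/\rho$ and $\lambda_2=R^3/\rho$, so that $1\le\lambda_1\le\lambda_2\le n$. By (3.1),
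$$w:=\mathbb P(\Lambda<\lambda_1)\ge1/R,\qquad\mathbb P(\lambda_1\le\Lambda\le\lambda_2)=(e^2-1)w\ge6w.$$
For $\lambda\ge\lambda_1$, Fact 1 gives $\mathbb P(D_\lambda(x)>c_2r)\le2d\,e^{-c_2R/(2d)}\le1/n$.

Suppose that the cell $S$ of $x$ has diameter at most $c_2r$. Then $f\ge\delta/2$ on $S$, by (7.6). Given the number $K\sim\mathrm{Bin}(m,\mu(S))$ of subsample points in $S$, their labels are i.i.d. with mean at least $\delta/2$. The expected vote is therefore nonnegative. By Hoeffding's inequality, it is also at least
$$1-2\,\mathbb Ee^{-K\delta^2/8}\ge1-2e^{-m\mu(S)\delta^2/16}.$$
Define
$$\tau(x)=\mathbb E\exp\big(-m\,\mu(C_{\lambda_2}(x))\,\delta^2/16\big),$$
and suppose that $\tau(x)\le1/4$. Cells shrink as the lifetime grows. Hence the expected vote given $\Lambda=\lambda$ is at least $1/2-2/n$ for $\lambda\in[\lambda_1,\lambda_2]$, and at least $-1/n$ for $\lambda>\lambda_2$. Overall, it is at least
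$$-w+3w-2/n\ge1/R.$$

**Concentration of the vote.** The expected vote given the data is a U-statistic of order $m$ with kernel in $[-1,1]$. It falls below its mean by $t$ or more with probability at most $e^{-\lfloor n/m\rfloor t^2/2}$ [11]. Given the data, the $M$ votes are i.i.d. Taking $t=1/(2R)$ twice, the error probability at $x$ is at most
$$e^{-\lfloor n/m\rfloor/(8R^2)}+e^{-M/(8R^2)}\le2e^{-cR}\le1/n .$$
Whatever the value of $\tau(x)$, it follows that
$$\mathbb P\big(g(x)f(x)<0\big)\le1/n+\min\{1,4\tau(x)\}.\tag{7.7}$$

**Integration.** Let $Q$ be a dyadic cube of side $\rho$. The integral $\int_Q\mu(dx)/\mu(C_{\lambda_2}(x))$ is at most the number of cells induced on $Q$. Using $e^{-t}\le1/t$ and Fact 2,
$$\int_{Q\cap A_{\delta,\rho}}\min\{1,4\tau\}\,d\mu\le\min\Big\{p_1\rho^d,\frac{64(1+R^3)^d}{m\delta^2}\Big\}\lesssim R^{3d+3}\rho^d\,(n\delta^2\rho^d)^{-\gamma}.$$
Let $v$ be the total volume of the cubes $Q$ that meet $A_{\delta,\rho}$. The second term of (7.7) contributes at most $CR^{3d+3}n^{-\gamma}F$ to the excess risk on $A_{\delta,\rho}$, where
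$$F=v\,\delta^{1-2\gamma}\rho^{-d\gamma}.$$
Since $\log^2n\lesssim R$, it remains to prove that $F\lesssim1$.

If $\delta\le(2\rho)^s$, then $v\le1$ gives $F\lesssim\rho^{s-(2s+d)\gamma}\le1$.

If $\delta>(2\rho)^s$, then at each $x\in A_{\delta,\rho}$ one of the derivative constraints in (7.5) is an equality. In particular, $s>1$ and $\delta\le2L\rho$. By (7.6) and (7.1), every point of the cube within $c_2\rho$ of $A_{\delta,\rho}$ satisfies $|f|\le3\delta$ and $|\partial_e^kf|\gtrsim\delta\rho^{-k}$, for some $1\le k\le q$ and $e\in\mathcal U$. This neighborhood has volume $\gtrsim v$, so Proposition 1(i) yields
$$v\lesssim\sum_{k=1}^q(\rho^s/\delta)^{1/(s-k)}\lesssim(\rho^s/\delta)^{1/(s-1)}.$$
For fixed $\rho$, the resulting bound on $F$ is a power of $\delta$. It is therefore largest at an endpoint of $[\rho^s,2L\rho]$, which gives
$$F\lesssim\max\big\{\rho^{s-(2s+d)\gamma},\ \rho^{2-(d+2)\gamma}\big\}\le1.\qquad∎$$

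### Proof of Theorem 5

We show that each scale must carry a fixed fraction of the voting power of all coarser scales, while no scale can carry much more than the noise level of the vote.

First consider fixed weights $w_A\ge0$, not all zero, and write $V(Y)=\sum_Aw_A\operatorname{sgn}S_A$. Define
$$\alpha_i=\sum_{A\ni i}\frac{w_A}{\sqrt{|A|}},\qquad N=\|\alpha\|,\qquad\Phi(\delta,I)=\sum_Aw_A\min\Big\{1,\frac{\delta|A\cap I|}{\sqrt{|A|}}\Big\},$$
and $\Phi(\delta)=\Phi(\delta,\{1,\dots,n\})$. Here $N$ measures the noise of the vote, and $\Phi(\delta,I)$ its response to a signal of size $\delta$ on the observations in $I$.

**Lemma 2.** *There are absolute constants $\pi,\eta,c_3\in(0,1)$ with the following property. Let $\delta\in(0,1/2]$ and $I\subseteq\{1,\dots,n\}$. Let $b\in[0,1]^n$ be random, with $\mathbb Eb_i\le\pi$ for $i\notin I$. Given $b$, let the $Y_i$ be independent signs with means $\delta(2b_i-1)$. If $\mathbb P(V(Y)<0)\le\eta$, then*
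$$\Phi(\delta,I)\ge c_3\big(\Phi(\delta)+N\big).$$

*Proof.* All constants in this proof are absolute.

*Step 1: influences and variance.* Consider independent signs with means in $[-1/2,1/2]$. The derivative of $\mathbb E\operatorname{sgn}S_A$ with respect to the mean of $Y_i$, for $i\in A$, lies between $\frac12\mathbb P(|S_A-Y_i|\le1)$ and $\mathbb P(|S_A-Y_i|\le1)$. It is $\lesssim|A|^{-1/2}$, by the standard bound on the atoms of a sum of independent Bernoulli variables. By Stirling's formula, it is $\gtrsim|A|^{-1/2}$ when all means equal some $t$ with $|t|\le|A|^{-1/2}$.

For i.i.d. signs, we also have
$$\operatorname{Var}V\le N^2.\tag{7.8}$$
This follows from the usual orthogonal expansion (compare [10]). In the basis of products of standardized signs, $\operatorname{sgn}S_A$ has the same coefficient $\theta_{A,k}$ on each $k$-subset of $A$, and $\sum_k\binom{|A|}k\theta_{A,k}^2\le1$. Since $\binom rk\le\frac ra\binom ak$ for $r\le a$ and $k\ge1$, the Cauchy–Schwarz inequality gives
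$$\operatorname{Cov}(\operatorname{sgn}S_A,\operatorname{sgn}S_B)=\sum_{k\ge1}\binom{|A\cap B|}k\theta_{A,k}\theta_{B,k}\le\frac{|A\cap B|}{\sqrt{|A||B|}}.$$
Summing against $w_Aw_B$ proves (7.8).

*Step 2: a constant negative signal.* Let $Y^-$ have i.i.d. coordinates of mean $-\delta$. We claim that, for some $c_4\in(0,1)$,
$$\mathbb P\big(V(Y^-)\le-c_4(\Phi(\delta)+N)\big)\ge c_4.\tag{7.9}$$
Integrating the derivatives of Step 1 from mean $0$ gives $\mathbb EV(Y^-)\le-c\,\Phi(\delta)$. If $\Phi(\delta)/N$ exceeds a large enough constant, (7.9) follows from (7.8) and Chebyshev's inequality.

Otherwise, let $Y^0$ be uniform signs, $V^0=V(Y^0)$ and $Z=\sum_i\alpha_iY_i^0$. For $i\in A$, the quantity $\mathbb E[Y_i^0\operatorname{sgn}S_A(Y^0)]$ is the derivative of Step 1 at mean $0$. Hence, by Hölder's inequality,
$$N^2\lesssim\mathbb E[V^0Z]\le\|V^0\|_1^{1/2}\|V^0\|_2^{1/2}\|Z\|_4\lesssim\|V^0\|_1^{1/2}N^{3/2}.$$
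Thus $\|V^0\|_1\gtrsim N\ge\|V^0\|_2$. Since $V^0$ is symmetric, the Paley–Zygmund inequality gives $\mathbb P(V^0\le-cN)\ge c$. As $V$ is nondecreasing in each label, $V^0$ stochastically dominates $V(Y^-)$, and (7.9) follows.

*Step 3: the vote must move.* Couple the labels so that $Y\ge Y^-$, and take $\eta=c_4/2$. The nonnegative variable $V(Y)-V(Y^-)$ is at least $c_4(\Phi(\delta)+N)$ with probability at least $c_4/2$. Setting $\Delta_A=\mathbb E[\operatorname{sgn}S_A(Y)-\operatorname{sgn}S_A(Y^-)]$, we obtain
$$\sum_Aw_A\Delta_A\ge\tfrac12c_4^2\big(\Phi(\delta)+N\big).\tag{7.10}$$

*Step 4: observations outside $I$ move it little.* Let $z=\delta\sqrt{|A|}$, $u=\delta|A\cap I|/\sqrt{|A|}$ and $\pi\le1/64$. We claim that
$$\Delta_A\le C\min\{1,u\}+C\sqrt\pi\,\min\{1,z\},\tag{7.11}$$
with $C$ independent of $\pi$. This is clear if $u\ge1$, so assume $u<1$. Step 1 gives $\Delta_A\lesssim u+\pi z$, which proves (7.11) when $z\le\pi^{-1/2}$.

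If $z>\pi^{-1/2}\ge8$, then $|A\cap I|\le|A|/8$. Outside an event of probability at most $8\pi$, we also have $\sum_{i\in A\setminus I}b_i\le|A|/8$. In that case $\mathbb E[S_A(Y)\mid b]\le-\delta|A|/2$, and Chebyshev's inequality gives $\mathbb P(S_A(Y)\ge0\mid b)\le4/z^2\le4\pi$. Hence $\Delta_A\le2\,\mathbb P(S_A(Y)\ge0)\le24\pi$, which proves (7.11).

Choose $\pi$ so that $C\sqrt\pi\le c_4^2/4$. Summing (7.11) against $w_A$ and using (7.10) proves the lemma. ∎

**Many scales.** Let $T=e^{a\sqrt{\log n}}$, where $a>0$ is chosen below. Suppose, for a contradiction, that a voting rule satisfies
$$\mathcal E\le T^{\gamma_{s_1}}n^{-\gamma_s}\quad\text{for all }s\in[s_1,s_2]\text{ and }f\in\mathcal H^s(L).\tag{7.12}$$
Define $s_2=t_1>\dots>t_K\ge s_1$ by
$$\gamma_{t_k}=\gamma_{s_2}-(k-1)\frac{\log T}{\log(n/T^2)},$$
with $K$ maximal. Then $K\ge(\gamma_{s_2}-\gamma_{s_1})\sqrt{\log n}/(2a)$.

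Let $f_k$, $\delta_k$ and $G_k(x)$ be given by (7.3), with $s=t_k$, $h=h_k=(T^2/n)^{1/(2t_k+d)}$, and $\pi$ from Lemma 2. These choices give
$$\delta_{k+1}=T\delta_k,\qquad nh_k^d\delta_k^2\le T^2,\qquad\delta_k\ge c_1T^{2\gamma_{s_1}}n^{-\gamma_{t_k}}.$$
By (7.12), the excess risk under $f_k$ is $o(\delta_k)$, uniformly in $k$ and in the realization of $f_k$.

**Fixing the weights.** Let $x$ be uniform on the cube, and let $\xi=(x,X_1,\dots,X_n,\Theta)$, which determines the weights $w_A(x)$. Let $e_k(\xi)$ be the probability that $V(x)<0$ under $f_k$, given $\xi$ and $G_k(x)$. The mean excess risk under $f_k$ is at least $2^{-d}\pi\,\delta_k\,\mathbb Ee_k$. Therefore $\mathbb Ee_k\to0$, uniformly in $k$.

Put $I_k=I(x,h_k)$, so that $\mathbb E[\delta_k^2|I_k|]\le2^dT^2$. Call $k$ *regular* if
$$e_k\le\eta\qquad\text{and}\qquad\delta_k^2|I_k|\le T^4.$$
By Markov's inequality, the expected proportion of irregular indices tends to $0$. The probability that all weights vanish also tends to $0$, by (7.12) applied to $f\equiv-1/2$. We can thus fix $\xi$ for which $N>0$ and at least $K/2$ indices are regular. From now on, $k$ and $l$ range over regular indices only.

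**Exponential growth.** Let $\phi_k=\Phi(\delta_k,I_k)$. By the Cauchy–Schwarz inequality,
$$\phi_k\le\delta_k\sum_{i\in I_k}\alpha_i\le T^2N.\tag{7.13}$$
Next, a given leaf responds to few scales. Fix $A$, and set $z_l=\delta_l\sqrt{|A|}$ and $u_l=\delta_l|A\cap I_l|/\sqrt{|A|}$. Then $u_l\le\min\{z_l,T^4/z_l\}$. The $z_l$ belong to a geometric progression of ratio $T\ge2$, so at most five of them lie in $[1,T^4]$. It follows that $\sum_l\min\{1,u_l\}\le2+5+2$. We also have $\sum_{l\le k}u_l\le2z_k$. Summing against $w_A$ gives
$$\sum_{l\le k}\phi_l\le9\,\Phi(\delta_k).$$
By (7.4), Lemma 2 applies at each regular $k$, conditionally on $G_k(x)$. With $c_5=c_3/9$, it yields
$$\phi_k\ge c_5\Big(N+\sum_{l<k}\phi_l\Big).$$
The last regular index therefore satisfies $\phi_k\ge c_5(1+c_5)^{K/2-1}N$. Comparing with (7.13),
$$\frac{(\gamma_{s_2}-\gamma_{s_1})\log(1+c_5)}{4a}\sqrt{\log n}\le2a\sqrt{\log n}+O(1).$$
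This fails for $a$ small enough and $n$ large. Hence (7.12) is false, and the theorem holds with $c=a\gamma_{s_1}$. ∎

### Proof of Theorem 6

Let $t(y)=\sum_jy_j-d/2$, and let $\mu$ be uniform on $\Omega=\{y\in[0,1]^d:t(y)\ge0\}$. Its density is $2$. Set
$$K=C_0(\log n)^{d/2},\qquad w=c_6\,(nK^{d-1})^{-1/(d+2)},\qquad f=\kappa\,(t-w),$$
where $C_0$ is large, $c_6$ is small, and $\kappa$ is such that $|f|\le1/2$ and $f\in\mathcal H^s(L)$.

Fix $x\in\Omega$ with $t(x)\le w/2$, so that $f(x)\le-\kappa w/2$. We show that the error probabilities at $x$ under $f$ and $-f$ add up to at least $1/2$. Such points have mass $\gtrsim w$, so $f$ or $-f$ then has $\mathcal E\gtrsim w^2\gtrsim n^{-2/(d+2)}(\log n)^{-d}$.

**Monotonicity.** Fix the covariates, the partitions and the subsample sizes. The outputs of the trees at $x$ are then independent given the labels. The law of each output depends on the labels only through their sum over the cell of $x$, and is stochastically nondecreasing in that sum. Hence the probability of predicting $1$ cannot decrease under a change of labels that decreases the sum in no box containing $x$.

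**Comparison with pure noise.** Let $\tilde f$ equal $0$ on $\{y\in\Omega:t(y)<w,\ \|y-x\|_\infty\le Kw\}$, and equal $f$ elsewhere. The Kullback–Leibler divergence between the samples under $f$ and $\tilde f$ is $\lesssim nw^3(Kw)^{d-1}$. For $c_6$ small, their total variation distance is at most $1/8$.

Couple labels $\tilde Y_i$ drawn under $\tilde f$ monotonically with uniform signs $Y_i^0$, using the same covariates. Call $i$ *up* if $\tilde Y_i>Y^0_i$, and *down* if $\tilde Y_i<Y_i^0$. Given $X_i$, these events have probabilities $\tilde f(X_i)_+/2$ and $\tilde f(X_i)_-/2$.

We claim that, with probability at least $7/8$, every box containing $x$ holds at least as many up points as down points. Monotonicity then gives
$$\mathbb P_f(g(x)=1)\ge\mathbb P_0(g(x)=1)-\tfrac14,\qquad\mathbb P_{-f}(g(x)=-1)\ge\mathbb P_0(g(x)=-1)-\tfrac14,$$
where the second inequality follows by reversing all labels. Their sum is the desired bound.

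**Proof of the claim.** By splitting into orthants, it suffices to treat boxes with a corner at $x$. With probability $1-O(1/n)$, we have $|X_{ij}-x_j|>n^{-2}$ for all $i,j$. Each box containing an observation then lies between $Q'=(x+Q)/2$ and $Q$, where $Q$ has a corner at $x$ and its sides are powers of two in $[n^{-2},1]$. There are $O(\log^dn)$ such boxes $Q$.

Fix $Q$. Let $p_-$ be the probability that a given observation is down and in $Q$, and $p_+$ the probability that it is up and in $Q'$. We may assume $p_->0$. The convex set $P=Q\cap\Omega$ then contains a point $y$ with $\|y-x\|_\infty>Kw$. The upper corner $y^*$ of $Q\cap[0,1]^d$ dominates both $x$ and $y$ coordinatewise, so $t^*:=t(y^*)\ge Kw$.

For $0\le u\le t^*$, the homothety with center $y^*$ and ratio $1-u/t^*$ maps $P$ into $P\cap\{t\ge u\}$. Taking $u=w$ and $u=t^*/2$ gives
$$\operatorname{vol}(P\cap\{t<w\})\le\frac{dw}{t^*}\operatorname{vol}P,\qquad\operatorname{vol}(P\cap\{t\ge t^*/2\})\ge2^{-d}\operatorname{vol}P.$$
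The map $y\mapsto(x+y)/2$ sends the second set into $Q'\cap\Omega$, and $\tilde f\ge\kappa t^*/8$ on its image, since $K\ge8$. Consequently,
$$p_-/p_+\lesssim(w/t^*)^2\le K^{-2}.$$
Let $N_-$ count the down points in $Q$, and $N_+$ the up points in $Q'$. Then
$$\mathbb P(N_->N_+)\le\mathbb E\frac{N_-}{1+N_+}=np_-\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,p_+)}\le\frac{p_-}{p_+}\lesssim K^{-2}.$$
For $C_0$ large, a union bound over $Q$ proves the claim. ∎
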